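# The Noise Threshold of Langevin Correction: Lower Bounds for Gaussian Correctors on Smooth Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization for flow models needs transitions that are noisy, accurate, and have a tractable likelihood. LC-GRPO (Guo et al., 2026) obtains them by following each Euler step with one Langevin step. For an $\alpha$-strongly log-concave target on $\mathbb R^d$ with $L$-Lipschitz score, its analysis shows that this step reduces a Wasserstein error $w$ if the step size satisfies $\epsilon\le\alpha/L^2$ and $\epsilon\lesssim\alpha^2w^2/(L^2d)$. We determine how far this guarantee can be improved, in the worst case over such targets and over input laws, for $d\ge2$. For the Langevin step, the threshold is $\min\{1/L,\ \sqrt\alpha\,w/(L\sqrt d)\}$ up to an absolute constant, so it is linear in the error rather than quadratic. We then consider all transitions $\mathcal N(m(x),2\epsilon I_d)$, where the mean $m$ may use unlimited computation and full knowledge of the target. If $L\ge2\alpha$ and $\epsilon\le\alpha/L^2$, none exceeds the Langevin threshold by more than a factor $O(\log^{3/2}(10/(L\epsilon)))$. If the drift $(m-\mathrm{id})/\epsilon$ is also $\Gamma L$-Lipschitz and $\epsilon\le\alpha/(\Gamma L)^2$, the factor depends only on $\Gamma$.

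## 1 Introduction

Online reinforcement learning for flow models replaces the deterministic sampler with a stochastic one (Liu et al., 2025; Xue et al., 2025). The transition is usually an isotropic Gaussian, because the policy gradient needs its density. A larger variance gives more exploration, but it can also move the rollouts away from the distribution sampled at test time.

LC-GRPO (Guo et al., 2026) injects the noise through a Langevin step of size $\epsilon$ and variance $2\epsilon$. Its first theorem shows that for smooth, strongly log-concave targets and small $\epsilon$, this step strictly decreases the error left by the Euler step. Exploration then costs no accuracy.

However, the permitted step size is quadratic in the error. Matching the noise of an SDE sampler with time step $h$ requires $\epsilon$ of order $h$. The guarantee then covers only errors of order at least $\sqrt h$, whereas Euler's method accumulates an error of order $h$. We therefore ask: *how much noise can a corrector inject and still be sure to reduce the error, and can a better mean raise this limit?*

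The answer is governed by the scale
$$\epsilon_\star(w):=\frac{\sqrt\alpha\,w}{L\sqrt d},\tag{1}$$
where $w$ is the error before correction and the target is $\alpha$-strongly log-concave with $L$-Lipschitz score. Our contributions are the following.

1. **A sharp threshold for the Langevin step.** It reduces every error of size $w$ when $\epsilon<\min\{1/L,\sqrt3\,\epsilon_\star\}$. For $d\ge2$, it increases some error of size $w$ whenever $\epsilon\ge\min\{2/L,10\,\epsilon_\star\}$ (Theorem 1).
2. **A lower bound for every Gaussian corrector.** Let $d\ge2$, $L\ge2\alpha$ and $\epsilon\le\alpha/L^2$. We construct a target, depending on $\epsilon$, on which every measurable mean fails once $\epsilon\ge250\log^{3/2}(10/(L\epsilon))\,\epsilon_\star$ (Theorem 2).
3. **Constant-factor optimality among Lipschitz drifts.** If in addition the drift is $\Gamma L$-Lipschitz, with $\Gamma\geq1$ and $\epsilon\le\alpha/(\Gamma L)^2$, the logarithm becomes $\log^{3/2}(20\Gamma)$. The bad input is then a translate of the target (Theorem 2).

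## 2 Related Work

We review stochastic rollouts first, then bounds for the Langevin step, and finally the sources of our tools.

**Stochastic Rollouts for Flow Models.** Flow-GRPO (Liu et al., 2025) and DanceGRPO (Xue et al., 2025) discretize a reverse SDE. CPS (Wang & Yu, 2025) and Precise (Zou et al., 2026) redesign the finite-step transition. LC-GRPO uses a predictor–corrector step in the spirit of Song et al. (2021). Each of these works studies particular transitions.

**Upper Bounds for the Langevin Step.** Guo et al. (2026) use synchronous coupling with the Langevin diffusion, as in Dalalyan (2017). The best earlier one-step inequality we know for this class of targets is due to Durmus et al. (2019, Proposition 2). For $\epsilon\le1/L$, it bounds the new squared error by $(1-\alpha\epsilon)w^2+2Ld\epsilon^2$. This gives improvement for $\epsilon<\alpha w^2/(2Ld)$, which is still quadratic in $w$. Dalalyan & Karagulyan (2026) refine bounds of this order using average smoothness.

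Pedrotti & Whalley (2026) proved that the *stationary* law of the Langevin chain is within $6\epsilon L\sqrt{d/\alpha}$ of the target. The scale (1) thus already appears in their work, as a long-run bound. Combined with contraction, their theorem bounds the error after one step by $(1-\alpha\epsilon)w+12\epsilon L\sqrt{d/\alpha}$. This is below $w$ only if $w>12L\sqrt d/\alpha^{3/2}$, however small $\epsilon$ is. Conversely, our Theorem 3 applied to the stationary law recovers their bound with $1/\sqrt3$ in place of $6$.

**Lower Bounds.** Gaussian targets show that the stationary bias is of first order (Wibisono, 2018). The construction closest to ours is that of Chen et al. (2026), who use oscillatory targets, also combined with a weakly confined coordinate, to prove lower bounds for Heun's method. Those results concern the long-run error of specified integrators. Ours concerns one step and allows the mean to be chosen after the target is known.

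**Tools.** That the noise itself can reduce the Wasserstein distance to equilibrium was exploited in continuous time by Bolley et al. (2012). Our coupling combines the gradient/noise splitting of Wibisono (2018) and Durmus et al. (2019) with a martingale embedding in the spirit of Eldan et al. (2020). Its integration by parts is the one behind the Stein kernels of Fathi (2019). The lower bound uses stochastic localization (Eldan, 2013) and the Fourier decay that makes Gaussian deconvolution hard (Fan, 1991).

## 3 Preliminaries

**Flow Marginals.** A rectified flow has marginals $p_t=\mathrm{law}(x_t)$, where $x_t=(1-t)x_0+tx_1$, $x_0$ is data, and $x_1\sim\mathcal N(0,I_d)$ is independent. With the exact velocity $v_t$, the Euler step from $t$ to $r=t-h$, where $0<r<t<1$, is
$$x\mapsto x-hv_t(x)=\tfrac rt\,x+\tfrac ht\,\mathbb E[x_0\mid x_t=x].$$
This map is the gradient of a smooth strongly convex function, hence a bijection. The theorem of Guo et al. (2026) allows any law before the Euler step, and so any law $q$ after it. We work directly with $q$ and the target $p=p_r$, under their assumption.

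**Assumption 1.** $p\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\alpha I_d\preceq\nabla^2V\preceq LI_d$, where $0<\alpha\le L$.

**Gaussian Correctors.** For a step size $\epsilon>0$ and a Borel map $m:\mathbb R^d\to\mathbb R^d$, let
$$K_m(x,\cdot)=\mathcal N(m(x),2\epsilon I_d).$$
The map $m$ may depend on $p$, $\epsilon$ and the error level $w$, but not on $q$. We call $(m-\mathrm{id})/\epsilon$ the *drift*. The Langevin corrector $K_{\rm lc}$ has drift $-\nabla V$.

A corrector $K$ **improves at level** $w>0$ if
$$W_2(qK,p)<w\quad\text{for every }q\text{ with }W_2(q,p)=w.$$
Here $W_2$ is the quadratic Wasserstein distance, which may equal $+\infty$.

**Two Standard Inequalities.** Under Assumption 1, every law $q$ and every Lipschitz $g:\mathbb R^d\to\mathbb R$ satisfy
$$W_2^2(q,p)\le\frac2\alpha\,\mathrm{KL}(q\|p),\qquad \mathrm{Var}_p(g)\le\frac{\mathrm{Lip}(g)^2}{\alpha}.\tag{2}$$
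The first is Talagrand's inequality (Talagrand, 1996; Otto & Villani, 2000). The second follows from Brascamp & Lieb (1976).

## 4 Main Results

We first locate the threshold of the Langevin step and then allow the mean to vary. Appendix A contains the formal statements and proofs.

**The Threshold of the Langevin Step.**

**Theorem 1 (Informal).** *Under Assumption 1, the Langevin corrector improves at level $w$ if $\epsilon<\min\{1/L,\sqrt3\,\epsilon_\star(w)\}$. For $d\ge2$, there is a Gaussian target satisfying the assumption on which it fails to do so for every $\epsilon\ge\min\{2/L,10\,\epsilon_\star(w)\}$.*

The two bounds differ by a factor less than six. For the positive part, we show that a gradient step applied to $p$ is undone exactly by a diffusion with *no drift*. This diffusion differs from the Langevin noise by a martingale, which is orthogonal to the incoming error. The cross term responsible for the condition of Guo et al. (2026) therefore vanishes.

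At the matched noise $\epsilon=\sigma^2h/2\le1/L$, the correction is now guaranteed to help whenever $w>\sigma^2hL\sqrt{d/(12\alpha)}$. An error of order $h$ is thus covered at a noise level $\sigma$ independent of $h$. Errors of smaller order are not covered in the worst case.

**No Mean Does Much Better.** One could try to raise the threshold by spending more score evaluations on the mean, or by learning it.

**Theorem 2 (Informal).** *Let $d\ge2$, $L\ge2\alpha$ and $\epsilon\le\alpha/L^2$. On some target satisfying Assumption 1, no Gaussian corrector improves at level $w$ if*
$$\epsilon\ge250\,\log^{3/2}\!\big(10/(L\epsilon)\big)\,\epsilon_\star(w).$$
*For $\Gamma L$-Lipschitz drifts, with $\Gamma\ge1$ and $\epsilon\le\alpha/(\Gamma L)^2$, the same holds with $\log^{3/2}(20\Gamma)$ in place of the logarithmic factor.*

The second class contains the Langevin step, the proximal step and the exact gradient flow, all with $\Gamma=1$. It also contains every fixed explicit Runge–Kutta rule for the gradient flow, with $\Gamma=O(1)$.

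The hard target is a product of two blocks.

- *A rippled block creates error.* Its density has a ripple that Gaussian smoothing suppresses. The output therefore has squared error of order at least $L^2d\epsilon^3$ in this block, up to the logarithm.
- *A wide Gaussian block retains error.* Whatever the mean, some input of error at most $w$ leaves squared error at least $(1-6\alpha\epsilon)w^2$ in this block.

Comparing $L^2d\epsilon^3$ with $\alpha\epsilon w^2$ gives (1). The second point is the harder one, since $m$ may be discontinuous, mix the blocks, or trade a biased variance for faster contraction. We find the bad input by randomly tilting $p$ along the output of $m$ and stopping when the relative entropy reaches $\alpha w^2/2$.

**Scope.** These are worst-case statements about sampling error. They do not address reward optimization or contradict the experiments of Guo et al. (2026).

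Appendix A.5 shows when the hard targets are actual flow marginals. Write $\eta=\sqrt{2\epsilon}/r$ for the noise level used in LC-GRPO. The target of Theorem 1 is a flow marginal whenever $Lr^2\le1$. The target for Lipschitz drifts is one for every fixed $\eta>0$, once $L\epsilon$ is small enough. For unrestricted means, we verify this only for $\eta\ge2$.

Our argument for unrestricted means cannot cover flow marginals with $\eta\le1$. There $p_r=\tilde p*\mathcal N(0,2\epsilon I_d)$ for some law $\tilde p$, and any map transporting $p_r$ to $\tilde p$ gives a corrector that preserves $p_r$ exactly. This is the principle behind Restart sampling (Xu et al., 2023).

## 5 Conclusion

For smooth, strongly log-concave targets in dimension at least two, the largest step size at which one Langevin step is sure to reduce an error $w$ has order $\min\{1/L,\sqrt\alpha w/(L\sqrt d)\}$. In the range of Theorem 2, changing the mean gains at most a logarithmic factor, and at most a constant if the drift is $O(L)$-Lipschitz. A larger gain in that range needs more structure in the target or the input, or a different kind of transition. We leave open whether the logarithmic gain is attainable and whether Theorem 2 extends to all $\epsilon\lesssim1/L$.

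## A Theoretical Analysis

Theorems 3 and 4 together are the formal version of Theorem 1. Theorem 5 is the formal version of Theorem 2.

**Theorem 3 (One-Step Inequality).** *Let Assumption 1 hold and $0<\epsilon\le1/L$. For every $q$ with finite second moment,*
$$W_2^2(qK_{\rm lc},p)\le(1-\alpha\epsilon)^2\,W_2^2(q,p)+\frac{\epsilon^3}{3}\,\mathbb E_p\|\nabla^2V\|_F^2.\tag{3}$$
*In particular, if also $\epsilon<\sqrt3\,\epsilon_\star(w)$, then $K_{\rm lc}$ improves at level $w$.*

**Theorem 4 (Gaussian Counterexample).** *Let $d\ge2$, $0<\alpha\le L$, $w>0$ and $p=\mathcal N(0,L^{-1}I_{d-1})\otimes\mathcal N(0,\alpha^{-1})$. If $\epsilon\ge\min\{2/L,10\,\epsilon_\star(w)\}$, then some Gaussian $q$ satisfies $W_2(q,p)=w<W_2(qK_{\rm lc},p)$.*

**Theorem 5 (Lower Bound for Gaussian Correctors).** *Let $d\ge2$ and $L\ge2\alpha>0$. Consider either of the following settings.*

*(a) $0<\epsilon\le\alpha/L^2$, $\lambda=\log(10/(L\epsilon))$, and $\mathcal M$ is the set of all Borel maps $\mathbb R^d\to\mathbb R^d$.*

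*(b) $\Gamma\ge1$, $0<\epsilon\le\alpha/(\Gamma L)^2$, $\lambda=\log(20\Gamma)$, and $\mathcal M$ is the set of maps $m$ for which $m-\mathrm{id}$ is $\Gamma L\epsilon$-Lipschitz.*

*There is a smooth $p$ satisfying Assumption 1, depending only on $d,\alpha,L,\epsilon,\lambda$, with the following property. For every $m\in\mathcal M$ and every $w>0$ such that*
$$\epsilon\ge250\,\lambda^{3/2}\,\epsilon_\star(w),\tag{4}$$
*there is a law $q$ with*
$$W_2(q,p)=w,\qquad W_2^2(qK_m,p)>\Big(1+\frac{\alpha\epsilon}2\Big)w^2.$$
*In setting (b), $q$ can be taken to be a translate of $p$.*

### A.1 Proof of Theorem 3

*Proof.* Write $F_s=\mathrm{id}-s\nabla V$. We first assume that $\epsilon L<1$ and that $V$ is smooth, with bounded derivatives of every order at least two.

Let $(X,Y)$ be an optimal coupling of $(q,p)$, and let $B$ be an independent Brownian motion. Then $X^+=F_\epsilon(X)+\sqrt2B_\epsilon$ has law $qK_{\rm lc}$. Let $Z$ be the process of Lemma 1 below, so that $Z_\epsilon\sim p$ and
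$$X^+-Z_\epsilon=\big(F_\epsilon(X)-F_\epsilon(Y)\big)+\sqrt2\int_0^\epsilon\big(I-\Sigma_t(Z_t)\big)\,dB_t.$$
The integral has mean zero given $(X,Y)$, and $F_\epsilon$ is $(1-\alpha\epsilon)$-Lipschitz. Itô's isometry and the marginals in Lemma 1 give
$$W_2^2(qK_{\rm lc},p)\le(1-\alpha\epsilon)^2W_2^2(q,p)+2\int_0^\epsilon\mathbb E_p\big\|I-(I-s\nabla^2V)^{1/2}\big\|_F^2\,ds.$$

The function $G(u)=1-\sqrt{1-u}$ is convex on $[0,1]$, with $G(0)=0$ and $\int_0^1G^2=1/6$. For an eigenvalue $\mu$ of $\nabla^2V$ we have $0\le\epsilon\mu\le1$, so $G(\epsilon\mu u)\le\epsilon\mu\,G(u)$. Hence
$$2\int_0^\epsilon G(s\mu)^2\,ds\le\frac{\epsilon^3\mu^2}{3}.$$
Summing over the eigenvalues proves (3) in this case.

For general $V$, let $V_j$ be its convolution with an even, smooth probability density supported in the ball of radius $1/j$. Then $V_j$ has the same Hessian bounds and the extra regularity used above. Moreover,
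$$|V_j-V|\le\frac{L}{2j^2},\qquad\|\nabla V_j-\nabla V\|\le\frac Lj,\qquad\nabla^2V_j\to\nabla^2V\text{ pointwise}.$$
The targets $p_j\propto e^{-V_j}$ therefore satisfy $p_j/p\to1$ uniformly, and so $p_j\to p$ in $W_2$. The Langevin outputs for $V_j$ and $V$ are within $\epsilon L/j$ in $W_2$. Thus (3) passes to the limit. The case $\epsilon=1/L$ follows by continuity in $\epsilon$.

Finally, if $W_2(q,p)=w$, the right side of (3) is at most $w^2-\alpha\epsilon w^2+L^2d\epsilon^3/3$. This is less than $w^2$ when $\epsilon<\sqrt3\,\epsilon_\star(w)$. ∎

**Lemma 1 (A Martingale Undoes the Gradient Step).** *Let Assumption 1 hold, let $\epsilon L<1$, and let $V$ be smooth with bounded derivatives of every order at least two. For $t\in[0,\epsilon]$ set*
$$\Sigma_t=\big(\nabla F_{\epsilon-t}\circ F_{\epsilon-t}^{-1}\big)^{1/2}.$$
*If $Y\sim p$ is independent of $B$, then the solution of*
$$dZ_t=\sqrt2\,\Sigma_t(Z_t)\,dB_t,\qquad Z_0=F_\epsilon(Y),$$
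*satisfies $\mathrm{law}(Z_t)=\mathrm{law}(F_{\epsilon-t}(Y))$ for all $t\in[0,\epsilon]$.*

*Proof.* For $s\le\epsilon$ we have $(1-\epsilon L)I\preceq\nabla F_s\preceq I$, so $F_s$ is a smooth diffeomorphism. The coefficient $\Sigma_t(z)$ and each of its $z$-derivatives are bounded and jointly continuous. In particular, the SDE has a unique strong solution.

Fix $T\le\epsilon$ and $\phi\in C_c^\infty(\mathbb R^d)$. Let $U(t,z)$ be the expectation of $\phi(Z_T)$ for the SDE started from $z$ at time $t$. For such coefficients, $U$ is $C^{1,2}$ with bounded derivatives and solves the backward Kolmogorov equation (Friedman, 1975, Chapter 5):
$$\partial_tU+\mathrm{tr}(\Sigma_t^2\nabla^2U)=0.$$

Put $Y_t=F_{\epsilon-t}(Y)$, so that $\dot Y_t=\nabla V(Y)$. Integration by parts against $e^{-V}$ gives
$$\mathbb E\langle\nabla U(t,Y_t),\nabla V(Y)\rangle=\mathbb E\,\mathrm{tr}\big(\nabla^2U(t,Y_t)\nabla F_{\epsilon-t}(Y)\big)=\mathbb E\,\mathrm{tr}\big(\nabla^2U(t,Y_t)\Sigma_t^2(Y_t)\big).$$
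Hence $\frac{d}{dt}\mathbb E\,U(t,Y_t)=0$. It follows that $\mathbb E\phi(Y_T)=\mathbb E\,U(0,Z_0)=\mathbb E\phi(Z_T)$. ∎

### A.2 Proof of Theorem 4

*Proof.* Let $y=L\epsilon$ and $\psi(u)=(\sqrt{1+u}-1)^2$, which is convex and strictly increasing for $u\ge0$. Consider
$$q=\mathcal N\big(0,\tfrac{1+u}LI_{d-1}\big)\otimes\mathcal N(\theta,\alpha^{-1}),\qquad W_2^2(q,p)=\tfrac{d-1}L\psi(u)+\theta^2.$$
One Langevin step replaces $\theta$ by $(1-\alpha\epsilon)\theta$ and $u$ by $u'=(1-y)^2u+y^2$. Therefore
$$W_2^2(qK_{\rm lc},p)\ge\tfrac{d-1}L\psi(u')+(1-2\alpha\epsilon)\theta^2,\qquad u'-u=y^2-y(2-y)u.$$

Let $u_w>0$ solve $\frac{d-1}L\psi(u_w)=w^2$. If $y\ge2$ or $u_w\le y/4$, take $u=u_w$ and $\theta=0$. Then $u'>u$, and the error increases.

Otherwise $y<2$, so the hypothesis gives $\epsilon\ge10\,\epsilon_\star(w)$. Take $u=y/4<u_w$ and choose $\theta$ so that $W_2(q,p)=w$. Then $u'-u\ge y^2/2$. Since $u<1/2$,
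$$\psi'(u)=\frac{u}{1+u+\sqrt{1+u}}\ge\frac u3=\frac y{12}.$$
By convexity, $\psi(u')-\psi(u)\ge y^3/24$. Using $d-1\ge d/2$ and $\theta^2\le w^2$, we conclude that
$$W_2^2(qK_{\rm lc},p)-w^2\ge\frac{dL^2\epsilon^3}{48}-2\alpha\epsilon w^2\ge\Big(\frac{100}{48}-2\Big)\alpha\epsilon w^2>0.\qquad∎$$

### A.3 Proof of Theorem 5

*Proof.* We construct the target, bound the error in its two blocks using the lemmas of Appendix A.4, and add the bounds.

**The target.** In both settings, $y:=L\epsilon\le1/2$, $\alpha\epsilon\le1/4$ and $\lambda\ge\log20>2$. Set
$$n=\lfloor d/2\rfloor\ge\frac d3,\qquad k=d-n\ge\frac d2,\qquad\omega^2=\frac{2\lambda}\epsilon,\qquad a=\frac{L}{5\omega^2}=\frac y{10\lambda}\le\frac1{40}.$$
Let $\varphi$ be the density of $\mathcal N(0,s^2)$, where $s^2=4/(3L)$. Define
$$\rho(x)\propto(1+a\cos\omega x)\,\varphi(x),\qquad p=\rho^{\otimes n}\otimes\mathcal N(0,\alpha^{-1}I_k).\tag{5}$$
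Then
$$-(\log\rho)''(x)=\frac{3L}4+\frac L5\cdot\frac{a+\cos\omega x}{(1+a\cos\omega x)^2}.$$
The last fraction has absolute value at most $(1+a)/(1-a)^2\le5/4$. So $-(\log\rho)''\in[L/2,L]$, and $p$ satisfies Assumption 1.

**The Gaussian block.** Let $f:\mathbb R^d\to\mathbb R^k$ be $\sqrt\alpha$ times the last $k$ coordinates of $m$. Put $\nu=2\alpha\epsilon\le1/2$ and $\delta=\sqrt\alpha\,w$. For a law $q$ with $\mathbb E_q\|f\|^2<\infty$, define
$$b(q)=\mathbb E_qf,\qquad c(q)=\tfrac1k\,\mathrm{tr}\,\mathrm{Cov}_q(f),\qquad D(q)=\|b(q)\|^2+k\big(1-\sqrt{c(q)+\nu}\big)_+^2.\tag{6}$$

After scaling by $\sqrt\alpha$, the last block of $qK_m$ has mean $b(q)$ and total variance $k(c(q)+\nu)$. The last block of $p$ has mean zero and total variance $k$. Separate the means and apply the reverse triangle inequality in $L^2$ to the centered parts. This shows that every coupling of $qK_m$ and $p$ has cost at least $D(q)/\alpha$ in the last $k$ coordinates.

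Condition (4) is equivalent to
$$dL^2\epsilon^2/\lambda^3\ge250^2\,\alpha w^2.\tag{7}$$
Since $L^2\epsilon\le\alpha$, it implies
$$\delta^2/k\le2L^2\epsilon^2/250^2\le\alpha\epsilon/4\le1/16.$$
We claim that some $q$ satisfies
$$W_2(q,p)\le w,\qquad D(q)\ge(1-6\alpha\epsilon)\,\delta^2.\tag{8}$$

In setting (a), $\nu+2\delta^2/k<6\alpha\epsilon$. Lemma 3 then gives a law with the required value of $D$ and with $2\,\mathrm{KL}(q\|p)\le\delta^2$. By (2), $W_2(q,p)\le w$.

In setting (b), $\gamma:=\Gamma L\epsilon$ satisfies $\gamma^2\le\alpha\epsilon$, so $\nu+3\gamma^2+3\delta^2/k<6\alpha\epsilon$. Lemma 4 gives (8) for a translate of $p$ by a vector of length exactly $w$ in the last $k$ coordinates.

**Adding the rippled block.** Lemma 2 applies to this $q$. The cost of a coupling is the sum of its costs over the coordinates, so (7) and (8) give
$$W_2^2(qK_m,p)\ge\frac{dL^2\epsilon^3}{9600\lambda^3}+(1-6\alpha\epsilon)w^2\ge w^2+\Big(\frac{62500}{9600}-6\Big)\alpha\epsilon w^2>\Big(1+\frac{\alpha\epsilon}2\Big)w^2.\tag{9}$$

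**Making the input error exactly $w$.** It remains to treat the case $W_2(q,p)<w$ in setting (a). Let $q_{\beta,z}$ be the mixture of $q$, with weight $1-\beta$, and a point mass at $z$, with weight $\beta$. For small $\beta>0$, the distance $W_2(q_{\beta,z},p)$ is less than $w$ at $z=0$. It is continuous in $z$ and tends to infinity with $\|z\|$. Choose $z_\beta$ so that it equals $w$.

As $\beta\to0$, we have $q_{\beta,z_\beta}K_m\to qK_m$ in total variation. Since $W_2(\cdot,p)$ is lower semicontinuous under weak convergence, the strict inequality (9) holds for $q_{\beta,z_\beta}$ when $\beta$ is small enough. ∎

### A.4 Auxiliary Lemmas

We keep the notation of Appendix A.3.

**Lemma 2 (The Noise Suppresses the Ripple).** *Let $m\in\mathcal M$. In setting (a), let $q$ be any law. In setting (b), let $q$ be a translate of $p$ in the last $k$ coordinates. Then for each $i\le n$, the $i$-th marginal $\mu_i$ of $qK_m$ satisfies*
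$$W_2^2(\mu_i,\rho)\ge\frac{L^2\epsilon^3}{3200\,\lambda^3}.$$

*Proof.* Let $c_1=\int\cos(\omega x)\varphi\,dx$ and $c_2=\int\cos^2(\omega x)\varphi\,dx$. The characteristic function of $\varphi$ is positive, so $c_1>0$ and $c_2\ge1/2$. Hence
$$\int\cos(\omega x)\,\rho(dx)=\frac{c_1+ac_2}{1+ac_1}\ge\frac a2.$$
We will show that
$$\int\cos(\omega x)\,\mu_i(dx)=e^{-2\lambda}\,\mathbb E_q\cos(\omega m_i)\le\frac a4.\tag{10}$$
The equality comes from integrating out the noise, since $\epsilon\omega^2=2\lambda$. As $\cos(\omega x)$ is $\omega$-Lipschitz, (10) gives $W_2(\mu_i,\rho)\ge a/(4\omega)=L/(20\omega^3)$, which is the claim.

In setting (a), $y\lambda=y\log(10/y)\le\frac12\log20<3/2$. Thus $e^{-2\lambda}=y^2/100=a\,y\lambda/10\le a/4$.

In setting (b), fix all coordinates except $x_i$, which is independent of them and has law $\rho$. Let $M(x_i)$ be the resulting value of $m_i$. Then $M$ is Lipschitz and $|M'-1|\le\gamma=\Gamma y$ almost everywhere. For a Schwartz function $\chi$, put $J(\chi)=\int e^{\mathrm i\omega M}\chi\,dx$. Writing $1=(1-M')+M'$ and integrating the second term by parts gives
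$$|J(\chi)|\le\gamma\|\chi\|_1+|J(\chi')|/\omega.$$
Apply this to $\varphi$ and then to $\varphi'$. Since $\|\varphi'\|_1\le1/s$, $\|\varphi''\|_1\le1/s^2$ and $(s\omega)^{-2}=15a/4\le1$, we obtain
$$|J(\varphi)|\le\gamma+\frac\gamma{s\omega}+\frac1{(s\omega)^2}\le2\gamma+4a.$$
The normalizing constant of $\rho$ is $1+ac_1\ge1$, so
$$|\mathbb E_q\cos(\omega m_i)|\le2\gamma+5a\le3\Gamma y=30\,\Gamma\lambda a.$$
Finally, $e^{-2\lambda}=1/(400\Gamma^2)$ and $\lambda\le3\Gamma$. The left side of (10) is therefore at most $9a/40$. ∎

The next two lemmas use an elementary inequality. For $A,c\ge0$,
$$cA+k\big(1-\sqrt{c+\nu}\big)_+^2\ge(1-\nu)A-\frac{A^2}k.\tag{11}$$
Indeed, $\beta=(1-\sqrt{c+\nu})_+$ satisfies $c\ge1-\nu-2\beta$, and $k\beta^2-2\beta A\ge-A^2/k$.

**Lemma 3 (No Mean Contracts Quickly).** *Let $p$ be any probability measure on $\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R^k$ any Borel map. Let $0\le\nu\le1/2$ and $0<\delta^2\le k/16$, and define $D$ by (6). Then*
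$$\sup\big\{D(q):\ 2\,\mathrm{KL}(q\|p)\le\delta^2,\ \mathbb E_q\|f\|^2<\infty\big\}\ge\delta^2\Big(1-\nu-\frac{2\delta^2}k\Big).$$

*Proof.* It suffices to treat bounded $f$. Indeed, let $p_R$ be $p$ conditioned on $\{\|f\|\le R\}$. For $q\ll p_R$,
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|p_R)-\log p(\|f\|\le R).$$
Given $\delta'<\delta$, apply the bounded case to $p_R$ and $\delta'$ with $R$ large, and then let $\delta'\uparrow\delta$. We may also assume that $D(q)\le\delta^2$ for every admissible $q$, since otherwise there is nothing to prove.

**Random tilts.** Let $B$ be a Brownian motion in $\mathbb R^k$ with filtration $(\mathcal F_t)$. Define probability measures $q_t=\ell_t\,p$ by
$$\ell_t(x)\propto\exp\big(\langle\Theta_t,f(x)\rangle-\tfrac t2\|f(x)\|^2\big),\qquad d\Theta_t=b(q_t)\,dt+dB_t,\qquad\Theta_0=0.$$
Because $f$ is bounded, the drift is bounded and Lipschitz in $\Theta_t$, so the process exists for all $t$. Write
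$$b_t=b(q_t),\quad c_t=c(q_t),\quad C_t=\mathrm{Cov}_{q_t}(f),\quad H_t=2\,\mathrm{KL}(q_t\|p),\quad A_t=\int_0^tkc_u\,du.$$
The first four are smooth functions of $(t,\Theta_t)$. Itô's formula gives $d\ell_t=\ell_t\langle f-b_t,dB_t\rangle$, which has three consequences.

1. We have $db_t=C_t\,dB_t$.
2. The process $kc_t=\mathbb E_{q_t}\|f\|^2-\|b_t\|^2$ is a bounded supermartingale, being a martingale minus a submartingale.
3. The process $H_t-A_t$ is a continuous local martingale, because
$$d(\ell_t\log\ell_t)=(1+\log\ell_t)\,d\ell_t+\tfrac12\ell_t\|f-b_t\|^2\,dt.$$

**Stopping.** Let $\tau=\inf\{t:H_t=\delta^2\}$. The process $H_{t\wedge\tau}-A_{t\wedge\tau}$ starts at zero and is bounded on bounded time intervals, so it is a martingale.

For $t\le\tau$, the law $q_t$ is admissible, so $D(q_t)\le\delta^2\le k/16$. This gives $\sqrt{c_t+\nu}\ge3/4$, and hence $c_t\ge1/16$. Consequently
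$$\tfrac k{16}\,\mathbb E[t\wedge\tau]\le\mathbb EA_{t\wedge\tau}=\mathbb EH_{t\wedge\tau}\le\delta^2,$$
and $\tau<\infty$ almost surely. Bounded and monotone convergence now give
$$\mathbb EA_\tau=\delta^2,\qquad\mathbb E[A_\tau-A_t\mid\mathcal F_t]=\delta^2-H_t\le\delta^2\quad\text{on }\{t<\tau\}.$$
By Fubini's theorem,
$$\mathbb EA_\tau^2=2\,\mathbb E\int_0^\tau(A_\tau-A_t)\,dA_t\le2\delta^4.$$

**The mean moves far.** By Cauchy–Schwarz, $\|C_t\|_F^2\ge kc_t^2$. By optional stopping, $c_t\ge\mathbb E[c_\tau\mid\mathcal F_t]$ on $\{t<\tau\}$. Therefore
$$\mathbb E\|b_\tau\|^2\ge\mathbb E\int_0^\tau\|C_t\|_F^2\,dt\ge\mathbb E\int_0^\tau c_t\,dA_t\ge\mathbb E[c_\tau A_\tau].$$
Applying (11) with $A=A_\tau$ and $c=c_\tau$ yields
$$\mathbb E\,D(q_\tau)\ge(1-\nu)\,\mathbb EA_\tau-\frac{\mathbb EA_\tau^2}k\ge\delta^2\Big(1-\nu-\frac{2\delta^2}k\Big).$$
Since $q_\tau$ is admissible almost surely, the lemma follows. ∎

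**Lemma 4 (Translates Suffice for Lipschitz Drifts).** *Let $p$ be the target (5), let $m-\mathrm{id}$ be $\gamma$-Lipschitz, and let $\delta>0$. Some translate $q$ of $p$, by a vector of length $\delta/\sqrt\alpha$ in the last $k$ coordinates, satisfies*
$$D(q)\ge\delta^2\Big(1-\nu-3\gamma^2-\frac{3\delta^2}k\Big).$$

*Proof.* Let $X'\sim\rho^{\otimes n}$ and $Z\sim\mathcal N(0,I_k)$ be independent. For $\theta\in\mathbb R^k$, let $q_\theta$ be the law of $X_\theta=(X',(\theta+Z)/\sqrt\alpha)$. Then
$$f(X_\theta)=\theta+Z+g(X_\theta),$$
where $g$ is $\sqrt\alpha$ times the last $k$ coordinates of $m-\mathrm{id}$. The map $g$ is $\sqrt\alpha\gamma$-Lipschitz.

The function $\bar g(\theta)=\mathbb E\,g(X_\theta)$ is smooth. Differentiating the Gaussian density gives
$$\zeta(\theta):=\tfrac1k\,\mathrm{div}\,\bar g(\theta)=\tfrac1k\,\mathbb E\langle Z,g(X_\theta)\rangle.$$
Since $\mathbb E\|Z\|\le\sqrt k$, the function $\zeta$ is $(\gamma/\sqrt k)$-Lipschitz. By (2), each coordinate of $g(X_\theta)$ has variance at most $\gamma^2$. Thus
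$$c(q_\theta)\le1+2\zeta(\theta)+\gamma^2,\qquad\|b(q_\theta)\|^2\ge\|\theta\|^2+2\langle\theta,\bar g(\theta)\rangle.$$

Let $\bar\zeta$ be the average of $\zeta$ over the ball $\|\theta\|\le\delta$. By the divergence theorem, the average of $\langle\theta,\bar g(\theta)\rangle$ over the sphere $\|\theta\|=\delta$ is $\delta^2\bar\zeta$. Hence some $\theta$ on the sphere has $\|b(q_\theta)\|^2\ge\delta^2(1+2\bar\zeta)$. Since $\bar\zeta\ge\zeta(\theta)-2\gamma\delta/\sqrt k$, this gives
$$\|b(q_\theta)\|^2\ge\delta^2\Big(c(q_\theta)-\gamma^2-\frac{4\gamma\delta}{\sqrt k}\Big)\ge\delta^2\Big(c(q_\theta)-3\gamma^2-\frac{2\delta^2}k\Big).$$
Applying (11) with $A=\delta^2$ completes the proof. ∎

### A.5 The Hard Targets as Flow Marginals

A law is a rectified-flow marginal at time $r\in(0,1)$ exactly when it has the form $\tilde p*\mathcal N(0,r^2I_d)$. For the target of Theorem 4, this holds whenever $Lr^2\le1$.

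For the target (5), suppose $r^2\le s^2/2=2/(3L)$. The Gaussian block then has the required form. For the rippled block, set
$$\omega'=\frac{\omega s^2}{s^2-r^2}\le2\omega,\qquad a'=a\,e^{\omega\omega'r^2/2}\le a\,e^{4\lambda/\eta^2},\qquad\eta=\frac{\sqrt{2\epsilon}}r.$$
If $X\sim\mathcal N(0,s^2-r^2)$ and $Y=X+r\xi$ with an independent $\xi\sim\mathcal N(0,1)$, then
$$\mathbb E[1+a'\cos\omega'X\mid Y]=1+a\cos\omega Y.$$
So if $a'\le1$, reweighting the law of $X$ by $1+a'\cos\omega'x$ gives a probability measure $\tilde\rho$ with $\rho=\tilde\rho*\mathcal N(0,r^2)$.

In both settings of Theorem 5, $a\le y/10\le e^{-\lambda}$. If $\eta\ge2$, then $r^2\le\epsilon/2\le1/(4L)$ and $a'\le1$, so the target is a flow marginal. In setting (b), $\lambda$ does not depend on $\epsilon$, while $a=L\epsilon/(10\lambda)$ and $Lr^2=2L\epsilon/\eta^2$. For any fixed $\eta>0$ and $\Gamma$, both conditions therefore hold once $L\epsilon$ is small enough.
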